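# Sharp Tangent Space Perturbation Bounds from Average Mean Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation bounds for the tangent spaces of a data manifold usually require bounded principal curvatures and well separated sheets. We show that, for most points, two numbers suffice: the volume $V$ and the average mean curvature $\kappa$. The latter is understood as first variation, so it also charges boundaries, folds and changes of density. For a compactly supported distribution on a $d$-rectifiable set in $\mathbb R^D$, the tangent projectors satisfy $\|P_x-P_y\|_F^2\le C_d\,\alpha^{-(d+1)}\kappa^{d+1}V|x-y|$ outside a set of probability $\alpha$. If the points move by $\varepsilon$ on average, to any varifold with first variation at most $\kappa$, the planes turn by more than $\theta$ with probability at most $C_d(\kappa^{d+1}V\varepsilon/\theta^2)^{1/(d+2)}$. The exponent becomes $1/(d+1)$ if the density is at least $1/V$. This gives a rate for the convergence of tangent planes in Allard's compactness theorem. An infinite-dimensional convex program recovers tangent spaces at the same rate from any data within Wasserstein distance $\varepsilon$. For $\alpha\le1/6$, $\theta\le1/3$ and $\kappa^dV$ above a constant depending on $d$, these bounds are optimal up to factors depending only on $d$. An example shows that local PCA cannot attain this rate with any choice of radius.

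*Keywords:* tangent space, subspace perturbation, mean curvature, varifold, optimal transport, noise.

## 1. Introduction and Overview of the Main Results

### 1.1 Tangent Space Stability: Motivation and Goals

Most methods for parameterizing manifold-valued data begin by computing tangent spaces. It is therefore important to know how far these spaces can turn when the data move.

Kaslovsky and Meyer [14] studied this question for local principal component analysis (PCA) on a quadratic patch with Gaussian noise. They derived a *geometric uncertainty principle*. For a patch with equal principal curvatures, they interpreted it as a comparison between the mean curvature of the manifold and that of the sphere on which the noise concentrates. Their bound itself involves all the principal curvatures. We ask whether the interpretation can be taken literally: does mean curvature control the stability of tangent spaces?

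There are reasons for doubt. A saddle can have zero mean curvature however sharply it bends. Mean curvature also does nothing to prevent sheets from crossing or accumulating.

Existing quantitative results limit both phenomena by assumption. Aamari and Levrard [1] require a lower bound on the reach. Tinarrage [22] and Boricaud and Buet [5] allow singularities, but control their extent and the smoothness of the regular part. The Voronoi covariance measure [17] is stable for all compact sets under Hausdorff perturbations, but it detects a normal direction only where there is empty space beside the set.

Geometric measure theory gives a qualitative answer. By Allard's compactness theorem [3], convergence of surfaces as measures implies convergence of their tangent planes, provided that first variations are bounded above and densities below. Almost-everywhere regularity has since been established in increasing strength [6, 16, 18, 7]. These results do not give a rate of convergence that is uniform over the class, and we know of none in the literature. Our goal is to find the optimal one.

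### 1.2 Overview of the Results

Let $\mu$ be a distribution on a $d$-dimensional set of volume at most $V$, with average mean curvature at most $\kappa$. Section 2 gives the definitions. The quantity that governs stability is
$$\mathcal K=\kappa^{d+1}V .$$
It is the product of $\kappa$ and the dimensionless number $\kappa^dV$, which counts the sheets of diameter $1/\kappa$ that the volume permits.

**Informal Main Result.** *Outside a set of probability $\alpha$,*
$$\|P_x-P_y\|_F^2\lesssim \alpha^{-(d+1)}\,\mathcal K\,|x-y|. \tag{1}$$
*If the points move by $\varepsilon$ on average, and the average mean curvature remains at most $\kappa$, then*
$$\mathbb P(\text{the plane turns by more than }\theta)\lesssim(\mathcal K\varepsilon/\theta^2)^{1/(d+2)}. \tag{2}$$

The constants depend only on $d$. The distance in (1) is the ambient distance, so the bound also compares points on different sheets. In (2), the perturbed object may be diffuse and need not be a surface. This freedom makes tangent space recovery a convex problem.

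**Geometric Uncertainty Principle.** *Suppose the noise has unknown law, possibly depending on the point, and mean length at most $\varepsilon$. With unlimited data, tangent spaces can be recovered to accuracy $\theta$ at all but a fraction $\alpha$ of the points if*
$$\kappa^{d+1}V\varepsilon\le c_d\,\theta^2\alpha^{d+2}. \tag{3}$$
*For small $\theta,\alpha$ and $\kappa^dV\ge C_d$, condition (3) is also necessary in the worst case, up to its constant.*

Gaussian noise of variance $\sigma^2$ per coordinate has $\varepsilon\le\sigma\sqrt D$. At fixed accuracy, the sufficient condition becomes $\kappa\cdot\kappa^dV\lesssim1/(\sigma\sqrt D)$. This is the comparison of mean curvatures suggested in [14], corrected by the number of sheets.

Section 2 describes the model and the tools we use. Section 3 states the main results and derives them from three estimates proved in the appendix. Section 4 gives the extremal examples, Section 5 treats finite samples, and Section 6 discusses related results and limitations.

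## 2. Mathematical Preliminaries

Throughout, $1\le d<D$, and $c,C$ are positive constants depending only on $d$. We identify a $d$-plane in $\mathbb R^D$ with its orthogonal projector and write $\mathbb G$ for the set of these. Matrix norms are Frobenius norms, and $\mathcal H^d$ is Hausdorff measure.

### 2.1 Geometric Data Model

A *varifold* is a finite measure $W$ on $\mathbb R^D\times\mathbb G$. Its *first variation* is
$$\|\delta W\|=\sup\Big\{\int\operatorname{tr}(S\,D\Phi(x))\,dW(x,S):\ \Phi\in C_c^1(\mathbb R^D;\mathbb R^D),\ |\Phi|\le1\Big\}.$$
This is a convex, weakly lower semicontinuous function of $W$. When it is finite, the integral equals $\int\langle\Phi,h\rangle\,d|\delta W|$ for a unit vector field $h$ and a measure $|\delta W|$ of mass $\|\delta W\|$.

Let $M$ be a countably $d$-rectifiable Borel set, and let $\mu=f\mathcal H^d|_M$, with $f>0$, be a compactly supported probability measure. Write $P_x$ for a Borel version of the approximate tangent plane. Let $W_\mu$ be the law of $(X,P_X)$ when $X\sim\mu$. We use two classes, indexed by the exponent $b$ that they produce:

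- $\mathcal P_{d+2}$ consists of all such $\mu$ with $\|\delta W_\mu\|\le\kappa$ and $\mathcal H^d(M)\le V$.
- $\mathcal P_{d+1}$ is the subclass in which $f\ge1/V$.

*Remark 1.* For a smooth manifold with mean curvature vector $H$ (the trace of the second fundamental form), the divergence theorem gives
$$\|\delta W_\mu\|\le\int_M(f|H|+|\nabla f|)+\int_{\partial M}f .$$
For uniform sampling of a closed manifold, the right side is $\mathbb E|H|$. The classes also contain immersed manifolds and polyhedral sets.

### 2.2 Tools

We use the following known results.

**(T1) Monotonicity** [3, 21]. For $0<s<t$,
$$s^{-d}\mu(B(x,s))\le t^{-d}\mu(B(x,t))+\int_s^t\tau^{-d}\,|\delta W_\mu|(B(x,\tau))\,d\tau .$$

**(T2) Serre's inequality** [20]. A smooth, compactly supported field $A$ of symmetric positive semidefinite matrices on $\mathbb R^{d+1}$ satisfies
$$\int(\det A)^{1/d}\le C\Big(\int|\operatorname{div}A|\Big)^{(d+1)/d}.$$

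**(T3) Optimal transport** [9, 15]. Given two compactly supported probability densities, the gradient of a convex function $v$ pushes the first to the second. The gradient of its conjugate $u$ is the inverse map. At almost every pair of corresponding points, the Alexandrov Hessians of $u$ and $v$ exist and are inverse to each other.

**(T4) Rectifiable sets** [4, Chapter 2]. At $\mu$-almost every $x$, the ratio $\mu(B(x,r))/r^d$ tends to $f(x)$ times the volume of the unit $d$-ball. A given Lipschitz function is differentiable along the plane $P_x$ at $\mu$-almost every $x$. The area formula holds on $M$.

## 3. Main Results

The analysis rests on three estimates, proved in the appendix. The first concerns pairs of points at arbitrary distances.

**Proposition 1.** *Let $\mu\in\mathcal P_{d+2}$ and $\mu(E)>0$. Let $\gamma$ be a probability measure on $E\times E$ with both marginals $\mu|_E/\mu(E)$. Then, with positive $\gamma$-probability,*
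$$\min\{f(x),f(y)\}\,\|P_x-P_y\|^2\le C\kappa^{d+1}\mu(E)^{-d}\,|x-y| .$$

The second concerns a single scale, but holds for every varifold.

**Proposition 2.** *Let $\|\delta W\|\le\kappa$ and $r>0$. Set $e_r(x,S)=\int_{|y-x|\le r}\|S-T\|^2\,dW(y,T)$. Then*
$$\int e_r^{1/d}\,dW\le C(\kappa r)^{(d+1)/d}.$$

The third is a standard consequence of monotonicity.

**Lemma 1.** *If $\mu\in\mathcal P_{d+2}$ and $r>0$, then $\mu(B(x,r))\ge cf(x)r^d$ outside a set of measure $C\kappa r$. Moreover, $\kappa\le C\mathcal K$.*

### 3.1 Bounding the Angle Between Tangent Spaces

**Theorem 1 (Main Result I).** *Let $\alpha\in(0,1)$, $b\in\{d+1,d+2\}$ and $\mu,\mu'\in\mathcal P_b$.*

*(a) There is a set $\Omega\subset M$ with $\mu(\Omega)\ge1-\alpha$ such that*
$$\min\{f(x),f(y)\}\,\|P_x-P_y\|^2\le C\kappa^{d+1}\alpha^{-d}|x-y|\qquad\text{for all }x,y\in\Omega .$$

*(b) There are sets $\Omega,\Omega'$, equal if $\mu=\mu'$, with $\mu(\Omega),\mu'(\Omega')\ge1-\alpha$, such that the tangent planes $P$ of $\mu$ and $P'$ of $\mu'$ satisfy*
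$$\|P_x-P'_y\|^2\le C\mathcal K\alpha^{1-b}|x-y|\qquad\text{for all }x\in\Omega,\ y\in\Omega' .$$

*Proof.* (a) Let $R$ be the set of pairs violating the inequality, with $C$ from Proposition 1. The violation is an open condition on the two triples $(x,P_x,f(x))$ and $(y,P_y,f(y))$. Hence $R$ is a countable union of Borel rectangles $E_i\times F_i$. Since $R$ misses the diagonal, $E_i\cap F_i=\emptyset$.

Process the rectangles in order. At step $i$, consider the parts of $E_i$ and $F_i$ not yet removed. Remove the part of smaller measure, together with a subset of equal measure from the other part. This is possible because $\mu$ has no atoms. Couple the two removed sets with each other symmetrically.

Let $E$ be the union of all removed sets, and put $\Omega=M\setminus E$. Then $\Omega\times\Omega$ misses $R$. The couplings add up to a measure concentrated on $R$ with both marginals $\mu|_E$. If $\mu(E)>\alpha$, this contradicts Proposition 1.

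(b) The two tangent fields agree $\mathcal H^d$-almost everywhere on $M\cap M'$. Thus $\bar\mu=(\mu+\mu')/2$ has first variation at most $\kappa$ and volume at most $2V$. Apply (a) to $\bar\mu$ with $\alpha/4$. If $b=d+1$, the density of $\bar\mu$ is at least $1/(2V)$. If $b=d+2$, also discard the points where it is below $\alpha/(8V)$, which have measure at most $\alpha/4$. The discarded set has measure at most $\alpha$ under each of $\mu$ and $\mu'$. ∎

*Remark 2.* Let $M$ be any compact smooth immersed submanifold. Part (a), applied to the uniform measure, shows that outside a set of volume $m$,
$$\|P_x-P_y\|^2\le C\,m^{-d}\Big(|\partial M|+\int_M|H|\Big)^{d+1}|x-y| .$$
Neither the topology nor the codimension enters.

**Theorem 2 (Main Result II).** *Let $\mu\in\mathcal P_b$ and $\varepsilon>0$. Let $(X,X',S)$ be a random triple with $X\sim\mu$ and $\mathbb E|X-X'|\le\varepsilon$. Suppose that the law $W$ of $(X',S)$ is a varifold with $\|\delta W\|\le\kappa$. Then*
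$$\mathbb P(\|P_X-S\|>\theta)\le C(\mathcal K\varepsilon/\theta^2)^{1/b}\qquad\text{for all }\theta>0. \tag{4}$$
*If $b\ge3$, then $\mathbb E\|P_X-S\|\le C(\mathcal K\varepsilon)^{1/b}$.*

*Proof.* Put $\beta=(\mathcal K\varepsilon/\theta^2)^{1/b}$. We may assume $\beta\le1$ and $\theta^2\le2d$. Set $r=\varepsilon/\beta$ and $f_0=\beta^{b-d-1}/V$, so that $\mathcal Kr=\theta^2\beta^{b-1}$.

Each of the events $|X-X'|>r$ and $f(X)<f_0$ has probability at most $\beta$. The exceptional set of Lemma 1 has measure at most $C\kappa r\le C\mathcal Kr\le C\beta$.

Let $e_{2r}$ be the function of Proposition 2 for the varifold $W_\mu+W$. Outside the three exceptional events,
$$cf_0r^d\|P_X-S\|^2\le2\int_{B(X,r)}\big(\|P_X-P_y\|^2+\|S-P_y\|^2\big)\,d\mu(y)\le2e_{2r}(X,P_X)+2e_{2r}(X',S).$$
By Proposition 2 and Markov's inequality, the remaining probability is at most
$$C\Big(\frac{(\kappa r)^{d+1}}{f_0r^d\theta^2}\Big)^{1/d}=C\Big(\frac{\beta^{b-1}}{\beta^{b-d-1}}\Big)^{1/d}=C\beta .$$
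This proves (4). Integrating over $0<\theta\le\sqrt{2d}$ gives the last claim. ∎

Up to normalization, $\mathcal P_{d+1}$ is the class of Allard's compactness theorem. Suppose $d\ge2$ and two of its measures are within $\varepsilon$ in 1-Wasserstein distance. Theorem 2 shows that their varifolds are within $\varepsilon+C(\mathcal K\varepsilon)^{1/(d+1)}$. Section 4.1 shows that this exponent is optimal.

### 3.2 Geometric Uncertainty Principle for Tangent Space Recovery

We observe a probability measure $\nu$, such as the empirical measure of a point cloud. It is related to $\mu$ by an unobserved pair $(X,Y)$ with
$$X\sim\mu,\qquad Y\sim\nu,\qquad\mathbb E|X-Y|\le\varepsilon. \tag{5}$$
An estimator uses $\nu$ to assign a possibly random plane $\widehat P(y)$ to each point $y$.

**Minimum-variation estimator.** Among all laws of triples $(Y,X',S)$ with $Y\sim\nu$ and $\mathbb E|Y-X'|\le\varepsilon$, minimize the first variation of the law of $(X',S)$. Draw $\widehat P(y)$ from the conditional law of $S$ given $Y=y$.

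The objective is convex and the constraints are linear. The feasible set is tight and weakly closed, so a minimizer exists. The estimator uses only $\nu$, $d$ and $\varepsilon$.

**Theorem 3.** *Let $b\in\{d+1,d+2\}$.*

*(a) For every $\mu\in\mathcal P_b$, every pair satisfying (5) and every $\theta>0$, the minimum-variation estimator satisfies*
$$\mathbb P(\|\widehat P(Y)-P_X\|>\theta)\le C(\mathcal K\varepsilon/\theta^2)^{1/b}.$$

*(b) Suppose $\kappa^dV\ge4(4d+8)^d$ and $\theta\le1/3$. For every estimator there are $\mu\in\mathcal P_b$ and a pair satisfying (5) such that*
$$\mathbb P(\|\widehat P(Y)-P_X\|>\theta)\ge c\min\{1,(\mathcal K\varepsilon/\theta^2)^{1/b}\}.$$

*Proof of (a).* The triple $(Y,X,P_X)$ is feasible, so the minimum is at most $\kappa$. Take the minimizing $(X',S)$ conditionally independent of $X$ given $Y$. Then $\mathbb E|X-X'|\le2\varepsilon$, and Theorem 2 applies. ∎

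Part (b) is proved in the next section. Together, the two parts give the principle (3).

## 4. Extremal Examples

Let $\psi(t)=\operatorname{dist}(t,2\mathbb Z)$ be the triangle wave.

### 4.1 Optimality of the Bounds

Assume $\kappa^dV\ge4(4d+8)^d$. Fix $\vartheta\in(0,1]$ and an integer $n\ge1$. Let $z$ be uniform on $[0,1]^d$, and let $k$ be uniform on $\mathbb Z/n\mathbb Z$ and independent of $z$. For $j\in\{0,1\}$, let $\rho_j$ be the law of
$$\big(z,\ \vartheta^2\psi(jz_1/\vartheta+2k/n)\big)\in\mathbb R^{d+1}\subset\mathbb R^D .$$
Thus $\rho_0$ consists of $n$ horizontal sheets, and $\rho_1$ consists of $n$ zigzag sheets of slope $\pm\vartheta$. They have the following properties.

- Each has volume at most $2^jn$ and density at least $1/(2n)$.
- Each has first variation at most $2d+4$. The boundaries contribute at most $2d$. Each sheet has at most $1+1/\vartheta$ folds, and each fold contributes at most $2\vartheta/n$.
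- Shifting $k$ by the integer nearest to $nz_1/(2\vartheta)$ couples them with displacement at most $\vartheta^2/n$.
- Every tangent plane of $\rho_1$ is at distance at least $\vartheta$ from the horizontal plane.

For $m\in(0,1/2]$, set
$$\lambda=(4d+8)m/\kappa,\qquad n=\big\lfloor m^{d+2-b}V/(4\lambda^d)\big\rfloor\ge1 .$$
Dilate $\rho_j$ by $\lambda$ and give it mass $m$. Add a distant horizontal cube of side $4d/\kappa$ with uniform mass $1-m$. Call the result $\mu_j$.

Each of the two parts has first variation at most $\kappa/2$. The cube has volume at most $V/4$, and the dilated part has volume at most $2^jV/4$. If $b=d+1$, all densities are at least $2/V$. Hence $\mu_0$, $\mu_1$ and their average belong to $\mathcal P_b$.

The coupling fixes the cube. On the remaining event, which has probability $m$,
$$|X_0-X_1|\le\lambda\vartheta^2/n\le Cm^{b-1}\vartheta^2/\mathcal K,\qquad\|P_{X_0}-P_{X_1}\|\ge\vartheta. \tag{6}$$

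*Proof of Theorem 3(b).* Take $\vartheta=3\theta$ and $m=c\min\{1,(\mathcal K\varepsilon/\theta^2)^{1/b}\}$. For small $c$, (6) gives $\mathbb E|X_0-X_1|\le\varepsilon$. The pairs $(X,Y)=(X_0,X_0)$ and $(X,Y)=(X_1,X_0)$ produce the same data $\nu=\mu_0$. On the event in (6), no plane is within $\theta$ of both targets. The two failure probabilities therefore sum to at least $m$. ∎

The same example shows that (4) is optimal. Indeed, under every coupling of $\mu_0$ and $\mu_1$, the planes differ by at least $\vartheta$ with probability $m$. Taking $\vartheta=1$ shows that the bound on the mean is optimal as well.

For Theorem 1(b), let $\alpha\le1/6$ and $m=3\alpha$. Any set of measure $1-\alpha$ under $(\mu_0+\mu_1)/2$ contains a pair satisfying (6). The factor $\mathcal K\alpha^{1-b}$ is therefore optimal. Letting $\vartheta\to0$ shows that the Hölder exponent $1/2$ cannot be raised.

### 4.2 No Choice of Scale Makes Local PCA Optimal

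**Proposition 3.** *Let $d=1$, $D=3$, $\kappa=4$ and $V=5$. For all small $\varepsilon$, there are $\mu\in\mathcal P_3$ and a pair satisfying (5) with the following property. With probability at least $c$, for every $r>0$, the leading principal direction of $\nu$ conditioned on $B(Y,r)$ differs from $P_X$ by at least $c\,\varepsilon^{1/3}$.*

By Theorem 3(a), any fixed quantile of the error of the minimum-variation estimator is $O(\varepsilon^{1/2})$ on the same data.

*Proof.* Fix a small absolute constant $\eta$. Put $\vartheta=(\eta\varepsilon)^{1/3}\le\eta$ and $l=\vartheta^2/\eta$. Let $z$ be uniform on $[-1,1]$. Set $X=(z,y,0)$, where $y=\vartheta^2\psi(z/\vartheta)$ with probability $\eta$ and $y=0$ otherwise. Counting endpoints and folds as above gives $\mu\in\mathcal P_3$. Set $Y=(z,y,y')$ with $y'=\vartheta l\,\psi(z/l)\le\varepsilon$.

Consider a center on the zigzag whose abscissa satisfies $|z_0|\le1/2$ and $\operatorname{dist}(z_0,l\mathbb Z)\ge l/4$. Such centers have probability at least $\eta/5$. The true tangent is proportional to $(1,\pm\vartheta,0)$.

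If $r\le l/4$, all data in the ball lie in a plane $y'=\pm\vartheta z+\text{const}$. The principal direction is parallel to this plane, so its error is at least $\vartheta/2$.

If $l/4<r\le1/2$, then $\vartheta^2<4\eta r$. On each of the two curves, the ball selects an interval of abscissae centered at $z_0$ and of length comparable to $r$, up to a set of length $O(\vartheta^2r)$. The zigzag has conditional probability $O(\eta)$, and its height is $\vartheta$-Lipschitz. The conditional moments therefore satisfy
$$\operatorname{Var}z\ge cr^2,\qquad\operatorname{Var}y\le C\eta^2r^2,\qquad|\operatorname{Cov}(y,z)|+|\operatorname{Cov}(y,y')|\le C\eta\vartheta r^2,$$
with constants independent of $\eta$. If $r>1/2$, the same bounds hold with $r$ replaced by $1$, because $0\le y\le\vartheta^2$.

In both cases, the $y$-row of the eigenvalue equation shows that the leading unit eigenvector has $y$-component at most $C\eta\vartheta\le\vartheta/10$ in absolute value. The error is again at least $\vartheta/2$. ∎

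## 5. Application to Finite Samples

With finitely many observations, we want the tangent plane at the clean point behind each one. Theorem 1 supplies this last step.

**Corollary 1.** *Let $\mu\in\mathcal P_b$ and $\beta=(\mathcal K\varepsilon/\theta^2)^{1/b}<1$. There is a set $\Omega$ with $\mu(\Omega)\ge1-\beta$ for which the following holds. Let $x_1,\dots,x_N\in M$ have empirical measure $\mu_N$, and let $y_1,\dots,y_N$ satisfy*
$$\frac1N\sum_i|y_i-x_i|+\operatorname{Was}_1(\mu_N,\mu)\le\varepsilon ,$$
*where $\operatorname{Was}_1$ is the 1-Wasserstein distance. Apply the minimum-variation estimator to the empirical measure of the $y_i$. The expected fraction of indices with $\|\widehat P(y_i)-P_{x_i}\|>\theta$ is at most $C\beta+\mu_N(\Omega^c)$.*

*Proof.* Take $\Omega$ from Theorem 1(b) with $\mu'=\mu$ and $\alpha=\beta$. Let $I$ be a uniform index, and couple $X\sim\mu$ optimally with $x_I$. Then $(X,y_I)$ satisfies (5), so $\|\widehat P(y_I)-P_X\|\le\theta/2$ except with probability $C\beta$. Markov's inequality gives
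$$\mathbb P\big(\|P_X-P_{x_I}\|>\theta/2;\ X,x_I\in\Omega\big)\le C\mathcal K\beta^{1-b}\varepsilon/\theta^2=C\beta .$$
Adding the probabilities that $X\notin\Omega$ and $x_I\notin\Omega$ completes the proof. ∎

For independent samples from $\mu$, we have $\mathbb E\,\mu_N(\Omega^c)\le\beta$, and $\operatorname{Was}_1(\mu_N,\mu)\to0$ almost surely.

## 6. Discussion and Conclusion

### 6.1 Consistency with Previously Established Results

When $\kappa^dV$ is bounded, our typical error is of order $\sqrt{\kappa\varepsilon}$. This is the minimum over $r$ of the familiar trade-off $\kappa r+\varepsilon/r$ for manifolds of reach $1/\kappa$ (compare [1]). At typical points, dropping the reach assumption therefore leaves this rate unchanged, although it requires a different estimator.

The bound in [14] improves with the number of points because centered Gaussian noise can be averaged. This does not conflict with Theorem 3(b), where the noise is unknown and may be biased. We do not claim that (3) is necessary for Gaussian noise.

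Several ideas in the proofs come from earlier work. Testing a divergence against a transport map is the method of Serre [20] and of Brendle and Eichmair [8]; see [19] for varifolds. Projecting a varifold in order to apply a determinant inequality appears in work on the anisotropic Michael–Simon inequality [10, 12]. The description of the singular set of a convex function by differences of convex functions is due to Zajíček [23]; see also [2]. Lemma 3 adapts the covering property of Macbeath regions [11]. The last step of Appendix C is Glaeser's argument [13].

### 6.2 Algorithmic Considerations

The minimum-variation estimator needs no neighborhood radius and no estimate of curvature or volume. However, it is an infinite-dimensional program, and we give no bound on the cost of solving it. We have not optimized the dependence on $N$ in Corollary 1 or the growth of the constants with $d$.

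## Appendix

We first reduce the ambient dimension to $d+1$. We then prove the single-scale estimates, followed by Proposition 1.

### A. Gaussian Projection

Let $\Gamma$ be a $(d+1)\times D$ matrix of independent standard Gaussians. Write $\Gamma x=(Gx,\langle\xi,x\rangle)$, and denote points of $\mathbb R^{d+1}$ by $(z,y)$.

Call a plane $S$ *regular* if $|Ge|\ge|e|/L$ and $|\Gamma e|\le L|e|$ for all $e\in S$. Its *slope* $\ell_S\in\mathbb R^d$ is defined by $\langle\xi,e\rangle=\langle\ell_S,Ge\rangle$ for $e\in S$. For regular $S$,
$$|\ell_S|\le L^2,\qquad\Gamma S\Gamma^T\succeq L^{-2}\begin{pmatrix}I_d&\ell_S\\ \ell_S^T&|\ell_S|^2\end{pmatrix}. \tag{7}$$
A pair $(x,S),(x',T)$ is *preserved* if $S$ and $T$ are regular and
$$|\Gamma(x-x')|\le L|x-x'|,\qquad\|S-T\|\le L|\ell_S-\ell_T| .$$

**Lemma 2.** *For some $L=L(d)$, each pair is preserved with probability at least $0.99$.*

*Proof.* Restricted to a fixed $d$-plane or line, $\Gamma$ is a Gaussian matrix whose size depends only on $d$. This handles all conditions but the last.

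Choose a unit vector $e\in S$ with $\operatorname{dist}(e,T)\ge\|S-T\|/\sqrt{2d}$. Let $e'\in T$ solve $Ge'=Ge$. Then $\langle\ell_S-\ell_T,Ge\rangle=\langle\xi,e-e'\rangle$. Given $G$, this is a centered Gaussian with standard deviation at least $\operatorname{dist}(e,T)$. Since $|Ge|$ is bounded in probability, the last condition follows for large $L$. ∎

For a compactly supported varifold $W$, define a positive semidefinite matrix measure on $\mathbb R^{d+1}$ by
$$A(B)=\int_{\Gamma x\in B}\Gamma S\Gamma^T\,dW(x,S).$$
Testing the first variation with fields $\Gamma^T\Phi(\Gamma x)$ bounds the total mass $\|\operatorname{div}A\|$ by $\int|\Gamma h|\,d|\delta W|$. Minkowski's inequality then gives
$$\mathbb E\|\operatorname{div}A\|^2\le(d+1)\|\delta W\|^2. \tag{8}$$

### B. Estimates at a Single Scale

**Proof of Proposition 2.** We may assume that $W$ has compact support. Indeed, a cutoff at radius $R$ adds only $O(1/R)$ to the first variation, and Fatou's lemma applies as $R\to\infty$.

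Fix $\Gamma$. Choose a smooth, compactly supported $k\ge0$ on $\mathbb R^{d+1}$ with $k\ge1$ on $B(0,(L+1)r)$ and $\int k\le Cr^{d+1}$. For $p\in\mathbb R^{d+1}$, let $W_p$ be the restriction of $W$ to those $(x,S)$ with $S$ regular and $|\Gamma x-p|\le(L+1)r$. Let $m_p$ be its mass. By (7) and the Schur complement formula,
$$\det(A*k)(p)\ge c\,m_p^{d-1}\iint|\ell_S-\ell_T|^2\,dW_p\,dW_p .$$

Define $e^\Gamma$ in the same way as $e_r$, but integrating only over preserved pairs. It vanishes unless $S$ is regular. If $|\Gamma x-p|\le r$, then $e^\Gamma(x,S)\le L^2\int|\ell_S-\ell_T|^2\,dW_p$. Hölder's inequality therefore gives
$$\int_{|\Gamma x-p|\le r}(e^\Gamma)^{1/d}\,dW\le C\big(\det(A*k)(p)\big)^{1/d}.$$
Integrate over $p$, apply (T2), and divide by $r^{d+1}$ to obtain
$$\int(e^\Gamma)^{1/d}\,dW\le C\big(r\|\operatorname{div}A\|\big)^{(d+1)/d}.$$

We have $0\le e^\Gamma\le e_r$ and $\mathbb Ee^\Gamma\ge0.99\,e_r$. Hence $\mathbb E(e^\Gamma)^{1/d}\ge0.99\,e_r^{1/d}$. Taking expectations and using (8), with $(d+1)/d\le2$, completes the proof. ∎

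**Proof of Lemma 1.** Let $\Theta(s)=s^{-d}\mu(B(x,s))$ and $\Theta^*=\sup_{s\le r}\Theta(s)$. By (T4), $cf(x)\le\Theta^*<\infty$ almost everywhere. Suppose that
$$5^dr\,|\delta W_\mu|(B(x,s))\le\mu(B(x,5s))\qquad\text{for all }s\le r/5. \tag{9}$$
Then (T1), with $t=r/5$, gives $\Theta^*\le5^d\Theta(r)+\Theta^*/5$. Thus $\Theta(r)\ge cf(x)$. By the Vitali covering lemma, the points where (9) fails have measure at most $5^dr\kappa$.

Now take $r=1/(4\cdot5^d\kappa)$. Since $\mu\{f\ge1/(2V)\}\ge1/2$, some point satisfies $1\ge\mu(B(x,r))\ge cr^d/V$. Hence $\kappa^dV\ge c$. ∎

### C. The Estimate Across All Scales

We use optimal transport to place most points on graphs that touch the projected tangent planes to second order and do not cross each other. Two such graphs must be nearly parallel wherever they are close.

#### C.1 A maximal inequality for convex functions

Let $\varphi$ be convex on $(0,1)^d$. Call a point $q$ of differentiability *$t$-good* if
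$$\varphi(q')\ge\varphi(q)+\langle\nabla\varphi(q),q'-q\rangle+|q'-q|^2/t\qquad\text{for all }q'\in(0,1)^d .$$

**Lemma 3.** *The points that are not $t$-good have measure at most $C\,|\{\lambda_{\min}(D^2\varphi)\le128/t\}|$.*

*Proof.* Set $\varphi=+\infty$ outside the cube, and let $\Delta_o(h)=\varphi(o+h)+\varphi(o-h)-2\varphi(o)$. For $o$ in the cube and $\tau>0$, the set $Z(o,\tau)=\{h:\Delta_o(h)<\tau\}$ is open, convex and symmetric.

*Engulfing.* Let $Z=Z(o,\tau)$ and $Z'=Z(o',\tau')$ with $\tau'\le2\tau$. Suppose $p=o+a=o'+a'$ with $2a\in Z$ and $2a'\in Z'$. Take $h\in Z'$. We have
$$p\pm\tfrac h2=\tfrac12(o'+2a')+\tfrac12(o'\pm h),\qquad o\pm\tfrac h4=\tfrac12(o-a)+\tfrac12\big(p\pm\tfrac h2\big).$$
Subtract an affine function so that $\varphi\ge0=\varphi(o')$. The first identity and convexity give $\Delta_p(h/2)<3\tau'/2\le3\tau$. The second gives
$$\Delta_o(h/4)\le\Delta_o(a)+\tfrac12\Delta_p(h/2)<2\tau .$$
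Hence $Z'\subset8Z$, and so $o'+Z'\subset o+13Z$.

*Covering.* Suppose the inequality defining goodness fails at $q$, with witness $q'$. Set $o=(q+q')/2$, $h=(q'-q)/2$ and $\tau=4|h|^2/t$. Then $h\in Z(o,\tau)$ and $q\in o+Z(o,\tau)$. The numbers $\tau$ are bounded. Going through their dyadic ranges in decreasing order, select a maximal disjoint family of the sets $o+Z/2$. By engulfing, the selected sets $o+13Z$ cover all such $q$.

*Density.* Fix a selected set, with its vector $h$. After subtracting a supporting affine function at $o$, we have $0\le\varphi\le\tau$ on $o+Z$. For $p\in o+Z/4$, the convex function $s\mapsto\varphi(p+sh)$ takes values in $[0,\tau]$ for $|s|\le1/2$. Its slopes on $[-1/4,1/4]$ are thus at most $4\tau$ in absolute value. Its second derivative on that interval has mean at most $16\tau=64|h|^2/t$.

By Fubini's theorem and Markov's inequality, there is $|s|\le1/4$ such that $\lambda_{\min}(D^2\varphi)\le128/t$ on half of $o+sh+Z/4$. This set lies in $o+Z/2$. Summing over the disjoint family proves the lemma. ∎

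#### C.2 The transport potential

Write $U=(0,1)^{d+1}$, with points $(q,s)$, where $q\in(0,1)^d$.

**Lemma 4.** *Let $\rho$ be a probability measure and $A$ a positive semidefinite matrix measure on $\mathbb R^{d+1}$, both compactly supported. Suppose that the upper left $d\times d$ block of $A$ dominates $\rho I_d$. Then there is a convex Lipschitz function $v$ on $U$ whose gradient pushes Lebesgue measure to $\rho$, such that for every $t>0$,*
$$|\{(q,s):q\text{ is not }t\text{-good for }v(\cdot,s)\}|\le C\|\operatorname{div}A\|/t .$$

*Proof.* Suppose first that $A$ and $\rho$ are smooth. Take $v$ from (T3), and let $u(p)=\sup_{\omega\in U}(\langle p,\omega\rangle-v(\omega))$. Then $|\nabla u|\le\sqrt{d+1}$. The distributional Hessian of $u$ dominates its Alexandrov Hessian, so integration by parts gives
$$\int\operatorname{tr}(A\,D^2u)\le\sqrt{d+1}\,\|\operatorname{div}A\| .$$
Every positive definite matrix $H$ with upper left block $H_0$ satisfies $H^{-1}\succeq H_0^{-1}\oplus0$. Applying this to $H=D^2v$ and changing variables by (T3), we obtain
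$$\int_U\operatorname{tr}\big((D_q^2v)^{-1}\big)\le\sqrt{d+1}\,\|\operatorname{div}A\| .$$
Lemma 3, applied for almost every $s$, and Markov's inequality give the claim.

In general, mollify $A$ and $\rho$ with the same kernel. The resulting potentials are uniformly Lipschitz. After normalization, a subsequence converges uniformly to a convex function $v$, and the gradients converge almost everywhere. Thus $\nabla v$ pushes Lebesgue measure to $\rho$. Almost every point that is $t$-good for infinitely many of the potentials is $t$-good for $v$. Fatou's lemma completes the proof. ∎

#### C.3 Proof of Proposition 1

The claimed inequality is unchanged when $\mu$ is multiplied by a constant or space is dilated. The argument below does not use the total mass of $\mu$. We may therefore assume $\mu(E)=1$ and $\kappa=1$.

*Step 1: projection and transport.* By Lemma 2, (8) and Markov's inequality, we can fix $\Gamma$ such that $\|\operatorname{div}A\|\le2\sqrt{d+1}$ and the preserved pairs have $\gamma$-measure at least $0.9$. Here $A$ is built from $W_\mu$.

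Let $E_0=\{x\in E:P_x\text{ is regular}\}$, so that $\mu(E_0)\ge0.9$. Let $\rho$ be the image of $\mu|_{E_0}/\mu(E_0)$ under $\Gamma$. By (7), Lemma 4 applies to $2L^2A$. For a suitable $t=t(d)$, we obtain $v$ and a compact set $\mathcal G\subset U$ of measure at least $0.95$. At each $(q,s)\in\mathcal G$, the function $v$ is differentiable and $q$ is $t$-good for $v(\cdot,s)$.

If $(q,s),(q',s)\in\mathcal G$, adding their two inequalities gives $|q-q'|\le t\,|\nabla_qv(q,s)-\nabla_qv(q',s)|$. Consequently, for every Borel set $B\subset\mathbb R^{d+1}$,
$$|\{(q,s)\in\mathcal G:(\nabla_qv(q,s),s)\in B\}|\le t^d|B|. \tag{10}$$

*Step 2: most fibers are long.* For $x\in E_0$, define
$$J(x)=\{s:\ \nabla v(q,s)=\Gamma x\text{ for some }q\text{ with }(q,s)\in\mathcal G\}.$$
Since $\nabla v$ is continuous on $\mathcal G$, the set $J(x)$ is compact and its length $|J(x)|$ is a Borel function of $x$. Set $a=0.05(tL)^{-d}$. Let $F$ be a compact subset of $\{x\in E_0:|J(x)|<af(x)\}$. By (10) and the area formula,
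$$\mu(F)\le\rho(\Gamma F)\le0.05+t^d\int_{\mathbb R^d}\sum_{x\in F,\ Gx=z}|J(x)|\,dz\le0.05+a(tL)^d\mu(F)\le0.1 .$$

Thus, with $\gamma$-probability at least $0.7$, the pair $(x,x')$ is preserved and both points satisfy $|J|\ge af$. Let $u$ be the conjugate of $v$. By (T4), we may also assume that $u\circ\Gamma$ is differentiable along the tangent plane at both points. We prove the inequality for every such pair.

*Step 3: long fibers give graphs.* Define
$$w(z,s)=\sup_{q\in(0,1)^d}\big(\langle z,q\rangle-v(q,s)\big).$$
This function is concave in $s$, because $v$ is jointly convex. If $(q,s)\in\mathcal G$ and $\nabla v(q,s)=(z,y)$, goodness gives
$$0\le w(z+h,s)-w(z,s)-\langle q,h\rangle\le t|h|^2/4\qquad\text{for all }h\in\mathbb R^d. \tag{11}$$

Let $\Gamma x=(z,y)$. Take $s_1<s_2$ in $J(x)$, with corresponding points $q_1,q_2$, and set
$$g=\frac{w(\cdot,s_1)-w(\cdot,s_2)}{s_2-s_1}.$$
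The function $v$ has the same supporting plane at $(q_1,s_1)$ and $(q_2,s_2)$, so $g(z)=y$. Both points are subgradients of $u$ at $\Gamma x$. Tangential differentiability forces their difference to be orthogonal to $\Gamma e$ for all $e\in P_x$. This means that $(q_1-q_2)/(s_2-s_1)=\ell_{P_x}$. Now (11) gives
$$|g(z+h)-y-\langle\ell_{P_x},h\rangle|\le\frac{t|h|^2}{4(s_2-s_1)}\qquad\text{for all }h\in\mathbb R^d. \tag{12}$$

*Step 4: ordered graphs are nearly parallel.* The set $J(x)$ contains points $s_1<s_2<s_3$ with both gaps at least $af(x)/2$, namely its minimum, a median and its maximum. Choose $s_1'<s_2'<s_3'$ in $J(x')$ in the same way. By symmetry, assume $s_2\le s_2'$.

Form $g$ from $(s_1,s_2)$ and $g'$ from $(s_2',s_3')$. Concavity of $w$ in $s$ gives $g\le g'$ on all of $\mathbb R^d$. Put
$$\ell=\ell_{P_x},\qquad\ell'=\ell_{P_{x'}},\qquad\delta=|\Gamma(x-x')|,\qquad\Lambda=\frac{t}{2a\min\{f(x),f(x')\}} .$$
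Evaluating $g'-g$ at $z+h$ and using (12) for both graphs, we find
$$0\le(1+L^2)\delta+2\Lambda\delta^2+\langle\ell'-\ell,h\rangle+3\Lambda|h|^2 .$$
Minimizing over $h$ yields
$$|\ell-\ell'|^2\le12\Lambda\delta\,(1+L^2+2\Lambda\delta).$$
If $\Lambda\delta\le1$, the right side is at most $C\Lambda\delta$. Otherwise, $|\ell-\ell'|^2\le4L^4\le C\Lambda\delta$. Since the pair is preserved,
$$\|P_x-P_{x'}\|^2\le L^2|\ell-\ell'|^2\le\frac{C|x-x'|}{\min\{f(x),f(x')\}} .\qquad∎$$
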